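# RANDOM INDEX POLICIES FOR CONTINUOUS TIME, AVERAGE REWARD DUAL SPEED RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

### Abstract

In a dual speed restless bandit, a passive project follows its active Markov chain at a reduced, state-dependent speed. We study the continuous time, average reward problem in which $m$ of $N$ projects are active. The projects are finite and irreducible, with positive passive speeds, and are otherwise arbitrary. We construct a randomised index policy whose equilibrium distribution is explicit. Its reward is within $2\Delta\sqrt N$ of Whittle's upper bound, where $\Delta$ is the largest range of a project's reward rates. If passive rewards are zero and active rewards nonnegative, a policy of the same kind earns at least $1/7$ of the bound. This fraction improves to $1/4$ when $m=1$, and to $1-O(\sqrt{(\log m)/m})$ when servers may idle. No constant depends on the transition rates, the speeds or the numbers of states. By contrast, Whittle's index policy can lose a factor arbitrarily close to $N$, and the discounted problem in discrete time is NP-hard to approximate within $N^{1-\delta}$ for any $\delta>0$.

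*Keywords:* Dual speed bandit; index policy; partial balance; restless bandit; suboptimality bound

2020 Mathematics Subject Classification: Primary 90B36; Secondary 90C40, 60K25

## 1. Introduction

Gittins (1979) showed that effort is best shared among competing Markov projects by giving it to the project of largest index, provided that neglected projects stand still. Whittle (1988) dropped this proviso. In his *restless bandit problem*, $m$ of $N$ projects must be active at each instant. By asking only that $m$ be active on average, he obtained both an index policy and an upper bound $R^{\rm rel}$ on the long-run average reward. The general problem is PSPACE-hard (Papadimitriou and Tsitsiklis (1999)), so the central questions are how much of $R^{\rm rel}$ can be earned and by how simple a rule.

Two kinds of answer are known; see the review by Niño-Mora (2023). The first concerns large systems, with $m$ proportional to $N$. Weber and Weiss (1990) and Verloop (2016) proved priority policies asymptotically optimal under a global attractor condition. Hong *et al.* (2023) removed that condition and obtained a total loss of order $\sqrt N$, and Zhang *et al.* (2025) obtained this order for fully heterogeneous systems. Smaller losses are possible under further conditions (Gast *et al.* (2023), Hong *et al.* (2026)). The constants in these bounds depend on the dynamics, for example through mixing or synchronisation times. The second kind of answer guarantees a fixed fraction of $R^{\rm rel}$ for projects with a special transition structure. The leading result is that of Guha *et al.* (2010), who obtained the fraction $1/2$ for their monotone bandits.

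Glazebrook, Niño-Mora and Ansell (2002) introduced *dual speed* bandits, in which the active chain is arbitrary and the passive action merely slows it down. They worked in discrete time, with discounting and $m=1$. They proved indexability and bounded the loss of the index policy to first order in the largest passive speed. That bound deteriorates as $N$ or the horizon grows, yet their computations showed good performance even at substantial speeds. This raises the question of whether the dual speed structure alone guarantees that some simple policy does well.

We show that it does in the setting of Weber and Weiss, namely continuous time and average reward, for irreducible projects with positive passive speeds. Under our policy a project draws a random index whenever it jumps, and the $m$ projects of largest index are active. For a suitable law of the draw, the equilibrium distribution of the whole system can be written down. This yields an additive guarantee of order $\sqrt N$ for arbitrary rewards. It also yields a fixed fraction of $R^{\rm rel}$ when, as in Glazebrook *et al.* (2002), rewards are nonnegative and earned only by active projects. Both guarantees have absolute constants and hold for all $m$ and $N$. To our knowledge, no such guarantee was available for this class. We also show that Whittle's policy does not secure any fixed fraction.

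Several ingredients are borrowed. Partial balance is the classical route to product form networks (Baskett *et al.* (1975), Kelly (1979)). Bonald and Proutière (2003) designed allocations so as to satisfy it, and Shah *et al.* (2014) drew scheduling guarantees from a product form network. Sampling intended actions from the relaxation is as in Hong *et al.* (2023). Scaling down a relaxed solution is standard in contention resolution (Chekuri *et al.* (2014)). The new element is the law (3) of the index. It achieves partial balance although the controller cannot stop a passive project and must keep exactly $m$ projects active.

The model is set out in Section 2. Section 3 introduces the policies and finds their equilibrium distribution. Section 4 develops the tools for evaluating them, and Section 5 contains the performance guarantees. Section 6 gives the negative results on Whittle's policy and on the discounted problem.

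## 2. The average reward dual speed restless bandit problem

There are $N$ projects, of which exactly $m$ must be active at each time $t\ge0$, where $1\le m<N$. Project $n$ has a finite state space $E_n$, and these sets are disjoint. State $i$ has a passive speed $\varepsilon_i\in(0,1]$. We put
$$s_i^1=1,\qquad s_i^0=\varepsilon_i .$$
Under action $a$ (1 for active, 0 for passive), a project in state $i$ earns reward at rate $r_i^a\in\mathbb R$ and jumps to $j\neq i$ at rate $s_i^aq_{ij}$. The rates $q_{ij}$ are irreducible on each $E_n$. We add fictitious jumps from a state to itself, which the controller can simulate, by setting $q_{ii}=1$. We write $q_i=\sum_jq_{ij}$.

Policies are nonanticipative and may be randomised. Let $R^u$ be the long-run average expected reward (the lower limit, if necessary) of policy $u$, and let $R^{\rm opt}=\sup_uR^u$.

A *plan* is a nonnegative vector $y=(y_i^a)$ such that, with $f_i=y_i^1+\varepsilon_iy_i^0$,
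$$\sum_{i\in E_n}(y_i^0+y_i^1)=1,\qquad \sum_{i\in E_n}f_iq_{ij}=f_jq_j,\qquad j\in E_n,\ 1\le n\le N. \tag{1}$$
Thus a plan gives stationary state-action frequencies for each project run in isolation. Irreducibility implies that every $f_i$ is positive. Write
$$p_n=\sum_{i\in E_n}y_i^1,\qquad p=\sum_np_n,\qquad R(y)=\sum_{i,a}r_i^ay_i^a ,$$
and call $p$ the *load* of the plan. Whittle's relaxation is the linear program
$$R^{\rm rel}=\max\{R(y): y\text{ is a plan of load }m\}. \tag{2}$$
We call a maximiser an *optimal plan*. The limiting state-action frequencies of any policy are feasible for (2), so $R^{\rm opt}\le R^{\rm rel}$.

Let $\Delta$ be the largest difference between two reward rates of the same project. We say that rewards are *standard* if $r_i^0=0\le r_i^1$ for all $i$, and then write $\hat r=\max_ir_i^1$. A *null* project has one state, passive speed 1 and zero rewards. We say that *idling is permitted* if at least $m$ of the projects are null. This is the usual way of allowing fewer than $m$ genuine projects to be active.

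## 3. Random index policies and their equilibrium distribution

Fix a plan $y$, of any load. Under the *random index policy* $u(y)$, project $n$ carries, besides its state $x_n$, an *intention* $a_n\in\{0,1\}$ and an *index* $\xi_n\in\mathbb R$. We always have $\xi_n\ge0$ if $a_n=1$ and $\xi_n\le0$ if $a_n=0$. The initial values are otherwise arbitrary.

Projects are ranked by decreasing index. Ties are broken first in favour of intention 1 and then by project number. **The $m$ highest ranked projects are active.** Note that every project with intention 1 ranks above every project with intention 0.

Let $\theta_n$ be the $m$th largest index among the projects other than $n$. This is the level which project $n$ has to beat. Put
$$\sigma_i(z,\theta)=\begin{cases}1,&z>\theta,\\ \varepsilon_i,&z\le\theta.\end{cases}$$
The intention and index of project $n$ change only when that project jumps. On a jump to state $j$, fictitious or not, they are redrawn as follows.

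**Step 1.** Choose $a_n=a$ with probability $s_j^ay_j^a/f_j$.

**Step 2.** Draw an independent exponential variable $\eta$ of mean 1, and let $\xi_n$ solve
$$\int_0^{\xi_n}\sigma_j(z,\theta_n)\,dz=(2a_n-1)(1-\varepsilon_j)\,\eta. \tag{3}$$

The left-hand side of (3) is strictly increasing in $\xi_n$ and has two linear pieces. Each jump therefore costs two random draws and $O(\log N)$ operations to update the ranking.

**Remark 1.** If $a_n=1$ and $\varepsilon_j$ is near 0, then $\xi_n$ is close to $\theta_n^++\eta$. The project seizes a server, much as in a preemptive last-come-first-served queue. If $\varepsilon_j=1$, then $\xi_n=0$. In the competition for servers, (3) thus favours the projects whose motion would be most disturbed by losing.

Write $\omega=(x_n,a_n,\xi_n)_{n\le N}$ for the configuration, and $\omega_{-n}$ for the configuration with project $n$ omitted. Under $u(y)$, the configuration is a Markov jump process with bounded rates. Let $I_n$ be the action which project $n$ actually receives, and let $\xi_{(1)}\ge\dots\ge\xi_{(N)}$ be the ordered indices. We use $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

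The key quantity is the sum of the indices of the projects whose intentions are overruled:
$$D=\sum_{n:\,I_n\ne a_n}\xi_n=\sum_{k>m}\xi_{(k)}^+-\sum_{k\le m}\xi_{(k)}^- . \tag{4}$$
Let $h(z,\theta)=\{\min(z,\theta)\}^+-\{\max(z,\theta)\}^-$, which is the median of $0$, $z$ and $\theta$.

**Lemma 1.** *Let $\xi'_{(1)}\ge\dots\ge\xi'_{(N-1)}$ be the indices of the projects other than $n$. Then*
$$D=D_n+h(\xi_n,\theta_n),\qquad\text{where}\quad D_n=\sum_{k>m}(\xi'_{(k)})^+-\sum_{k<m}(\xi'_{(k)})^-. \tag{5}$$

*Proof.* We have $\theta_n=\xi'_{(m)}$. The $m$ largest indices are $\max(\xi_n,\theta_n)$ and the $\xi'_{(k)}$ with $k<m$. The rest are $\min(\xi_n,\theta_n)$ and the $\xi'_{(k)}$ with $k>m$. Substitute into (4). ∎

Let $\lambda_i^a(dz\mid\theta)$ be the law of the index drawn by (3) in state $i$, with intention $a$ and level $\theta$. Let $\mu_i^a$ be this law when $\theta=0$. Thus $\mu_i^a$ is the law of
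$$(2a-1)(1-\varepsilon_i)\,\eta/s_i^a. \tag{6}$$

**Lemma 2.** *For all $i$, $a$ and $\theta$,*
$$\sigma_i(z,\theta)\,e^{h(z,\theta)}\mu_i^a(dz)=s_i^a\,\lambda_i^a(dz\mid\theta).$$

*Proof.* If $\varepsilon_i=1$, both sides are the unit mass at 0. Suppose that $\varepsilon_i<1$, and take $z>0$ if $a=1$ and $z<0$ if $a=0$.

For $z>0$, the part of $[0,z]$ below $\theta$ has length $h(z,\theta)$. For $z<0$, the part of $[z,0]$ above $\theta$ has length $-h(z,\theta)$. In both cases,
$$\Big|\int_0^z\sigma_i(v,\theta)\,dv\Big|=s_i^a|z|-(1-\varepsilon_i)h(z,\theta).$$
By (3), the density of $\lambda_i^a(\cdot\mid\theta)$ is therefore
$$\frac{\sigma_i(z,\theta)}{1-\varepsilon_i}\exp\Big\{-\frac{|\int_0^z\sigma_i(v,\theta)\,dv|}{1-\varepsilon_i}\Big\}=\frac{\sigma_i(z,\theta)e^{h(z,\theta)}}{s_i^a}\cdot\frac{s_i^a}{1-\varepsilon_i}\exp\Big\{-\frac{s_i^a|z|}{1-\varepsilon_i}\Big\}. \tag{7}$$
The expression after the dot is the density of $\mu_i^a$. ∎

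Define a reference law $\mathbb P^*$ as follows. The projects are independent, $(x_n,a_n)=(i,a)$ with probability $y_i^a$, and $\xi_n$ is given by (6) with an independent exponential variable $\eta_n$. Since
$$D\le\sum_n\xi_n^+\le(1-\min_i\varepsilon_i)\sum_n\eta_n,$$
both $e^D$ and $|\xi_n|e^D$ are $\mathbb P^*$-integrable. Put $Z=\mathbb E^*e^D$.

**Theorem 1.** (Equilibrium distribution.) *Under $u(y)$, from every initial configuration, the law of the configuration converges in total variation to*
$$\mathbb P(d\omega)=Z^{-1}e^{D(\omega)}\,\mathbb P^*(d\omega). \tag{8}$$

*Proof.* We show that the jumps of each project balance separately under $\mathbb P$. Fix $n$.

The actual speed of project $n$ equals $\sigma_{x_n}(\xi_n,\theta_n)$ almost surely. Indeed, if $\varepsilon_{x_n}<1$, the tie $\xi_n=\theta_n$ has probability zero, while if $\varepsilon_{x_n}=1$, the speed is 1 under both actions.

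Write $M(d\omega_{-n})=Z^{-1}e^{D_n}\mathbb P^*(d\omega_{-n})$. By Lemmas 1 and 2, the flux out of $(\omega_{-n};i,a,z)$ due to jumps of project $n$ to state $j$ is
$$M(d\omega_{-n})\;q_{ij}\,s_i^ay_i^a\,\lambda_i^a(dz\mid\theta_n). \tag{9}$$
Integrate over $z$ and sum over $a$ and $i$. By (1), the flux of arrivals of project $n$ at $j$ is $M(d\omega_{-n})f_jq_j$. These jumps leave $\omega_{-n}$, and hence $\theta_n$, unchanged. By Steps 1 and 2, the flux into $(\omega_{-n};j,a,z)$ is
$$M(d\omega_{-n})\;q_j\,s_j^ay_j^a\,\lambda_j^a(dz\mid\theta_n).$$
By (9), this is also the total flux out of $(\omega_{-n};j,a,z)$ due to project $n$. Summing over $n$ shows that $\mathbb P$ is invariant.

To prove convergence, note from the left-hand side of (7) that, for every $\theta$, the measure $\lambda_i^a(\cdot\mid\theta)$ dominates $\varepsilon_i$ times the law of $(2a-1)(1-\varepsilon_i)\eta$. This also holds when $\varepsilon_i=1$.

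For each $n$, fix $j_n\in E_n$ and $b_n$ with $y_{j_n}^{b_n}>0$. Consider the event that the jumps in $[0,1]$ take projects $1,\dots,N$ in turn to $j_1,\dots,j_N$, each along a shortest path of at least one jump, with final intentions $b_1,\dots,b_N$. The rates of these jumps are bounded below and the total rate is bounded above, whatever the indices. Hence the law at time 1 dominates a fixed nonzero measure for every initial configuration. This is Doeblin's condition, and convergence follows. ∎

In particular, $R^{u(y)}=\mathbb E\sum_nr_{x_n}^{I_n}$, where $\mathbb E$ denotes expectation under (8). The transition rates enter (8) only through the plan. This is why no mixing time appears below.

## 4. Policy evaluation for random index policies

Write
$$K=\sum_na_n,\qquad K_n=K-a_n,\qquad F_n=\{K_n\ge m\}.$$
Thus $F_n$ is the event that the other projects want all the servers. We have $\theta_n\ge0$ on $F_n$ and $\theta_n\le0$ on $F_n^c$. From (4),
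$$D\ge0\ \text{ on }\{K\ge m\},\qquad D\le0\ \text{ on }\{K\le m\}. \tag{10}$$

By Lemma 1, the conditional law of $(x_n,a_n,\xi_n)$ given $\omega_{-n}$ under $\mathbb P$ is
$$\kappa_n\,y_i^a\,e^{h(z,\theta_n)}\mu_i^a(dz),\qquad\text{where}\quad\frac1{\kappa_n}=\sum_{i\in E_n}\sum_ay_i^a\int e^{h(z,\theta_n)}\mu_i^a(dz). \tag{11}$$
For $i\in E_n$, put $v_i^a=\mathbb P(x_n=i,\ I_n=a\mid\omega_{-n})$. Then
$$R^{u(y)}=\sum_{i,a}r_i^a\,\mathbb Ev_i^a. \tag{12}$$
We compare these conditional frequencies with the planned ones, state by state.

**Lemma 3.** *Let $i\in E_n$.*

(i) *On $F_n^c$, we have $\kappa_n\ge1$, $\ v_i^1\ge\kappa_ny_i^1$ and $v_i^0\le y_i^0$.*

(ii) *On $F_n$, we have $0\le1-\kappa_n\le p_n\theta_n$, $\ v_i^1\le\kappa_ny_i^1$ and $v_i^0\ge\kappa_ny_i^0$.*

*Proof.* (i) Here $\theta_n\le h\le0$, so $1\le\kappa_n\le e^{-\theta_n}$. If $a_n=1$, the project is active and $h=0$, which gives $v_i^1\ge\kappa_ny_i^1$. If the project is passive, then $a_n=0$ and $\xi_n\le\theta_n$, so that $h=\theta_n$. Hence $v_i^0\le\kappa_ne^{\theta_n}y_i^0\le y_i^0$.

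(ii) Here $h\ge0$, so $\kappa_n\le1$. If $a_n=0$, the project is passive and $h=0$, which gives $v_i^0\ge\kappa_ny_i^0$. If the project is active, then $a_n=1$ and $\xi_n\ge\theta_n$, so that $h=\theta_n$. By (6), $\mu_i^1[\theta_n,\infty)\le e^{-\theta_n}$, and hence $v_i^1\le\kappa_ny_i^1$. Finally, again by (6),
$$1-\kappa_n\le\frac1{\kappa_n}-1\le p_n\int_0^\infty\big(e^{\min(z,\theta_n)}-1\big)e^{-z}\,dz=p_n\theta_n .\qquad ∎$$

Define the *shortfall* of project $n$ by
$$\ell_n=p_n-\mathbb E[I_n\mid\omega_{-n}]=\sum_{i\in E_n}(y_i^1-v_i^1).$$
By Lemma 3, $\ell_n\le0$ on $F_n^c$, while $\ell_n\ge(1-\kappa_n)p_n\ge0$ on $F_n$.

**Lemma 4.** (Conservation laws for the shortfalls.) *Suppose that $y$ has load $m$, and put $L=Z^{-1}\mathbb E^*(K-m)^+$. Then*
$$\sum_n\mathbb E[\ell_n;F_n]=\sum_n\mathbb E[-\ell_n;F_n^c]=L \tag{13}$$
*and*
$$\sum_n\mathbb E[\theta_n^+\ell_n]\le1. \tag{14}$$

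*Proof.* The first equality in (13) holds because $\sum_n(p_n-I_n)=0$.

For the second, put $S=\sum_n\mathbf 1_{F_n}(p_n-I_n)$. Since $F_n$ is determined by $\omega_{-n}$, we have $\sum_n\mathbb E[\ell_n;F_n]=\mathbb ES$. If $K>m$, every $F_n$ occurs, and if $K<m$, none does. In both cases $S=0$. If $K=m$, then $D=0$ by (10). Hence $\mathbb ES=Z^{-1}\mathbb E^*S$.

When $K=m$, we also have $I_n=a_n$ for all $n$. The same three cases therefore give
$$\sum_n\mathbf 1_{F_n}(p_n-a_n)=S-(K-m)^+ .$$
The left-hand side has mean zero under $\mathbb P^*$, by independence. This proves (13).

For (14), note that $\theta_n\le\xi_{(m)}$ for every project, and that $\theta_n=\xi_{(m+1)}$ for every active project. With $G=\xi_{(m)}^+-\xi_{(m+1)}^+$, it follows that
$$\sum_n\mathbb E[\theta_n^+\ell_n]=\mathbb E\sum_n\theta_n^+(p_n-I_n)\le m\,\mathbb EG.$$
For a set $A$ of $m$ projects, let $\tau_A=\max_{l\notin A}\xi_l^+$, and let $B_A$ be the event that $\xi_n>\tau_A$ for all $n\in A$. These events are disjoint, and $G=0$ outside their union.

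On $B_A$, we have $D=\sum_{l\notin A}\xi_l^+$, which does not involve the indices in $A$. Condition on $B_A$, on all states and intentions, and on the indices outside $A$. By (6), (8) and lack of memory, the variables $\xi_n-\tau_A$, $n\in A$, are then independent and exponential with means at most 1. Their minimum is $G$. Hence $\mathbb EG\le1/m$. ∎

It remains to control the normalising constant. Put
$$w(k)=\prod_{j=1}^k\frac{j}{\min(j,m)},\qquad k\ge0 .$$

**Lemma 5.** (i) *For every plan, $\mathbb E^*[e^D\mid a_1,\dots,a_N]\le w(K)$.*

(ii) *If the load is $m$, then $Z\ge\frac12$. If idling is permitted, then $Z\ge1$.*

*Proof.* (i) For $K\le m$, use (10). For $K=k>m$, the variable $D$ is the sum of the $k-m$ smallest indices among the projects with intention 1. These indices satisfy $\xi_n\le\eta_n$.

Among $k$ independent unit exponential variables, the spacing during which $j$ of them survive has the form $\eta_j'/j$, where the $\eta_j'$ are again independent unit exponentials. The sum of the $k-m$ smallest is therefore $\sum_{j=m+1}^k(1-m/j)\eta_j'$. Its exponential has mean $\prod_{j=m+1}^k(j/m)=w(k)$.

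(ii) By (10), $Z\ge\mathbb P^*(K\ge m)$. Jogdeo and Samuels (1968) proved that if a sum of independent Bernoulli variables has an integer mean, then that mean is a median. Hence $Z\ge\frac12$.

If idling is permitted, at least $m$ indices are zero. Then $\xi_{(m)}\ge0$, and $D\ge0$ by (4). ∎

## 5. On the closeness to optimality of random index policies

Put $c_m=m^{m+1}e^{-m}/m!$. By Stirling's formula, $c_m\le\sqrt{m/(2\pi)}$.

**Theorem 2.** (Additive guarantee.) *Consider any problem of Section 2, and let $y$ be an optimal plan.*

(i) *For arbitrary rewards,*
$$R^{\rm rel}-R^{u(y)}\le2\Delta\sqrt N .$$

(ii) *For standard rewards, $R^{\rm rel}-R^{u(y)}\le2c_m\hat r$. If idling is also permitted, then $R^{\rm rel}-R^{u(y)}\le c_m\hat r$.*

*Proof.* (i) Let $d_n$ be the total variation distance between the probability vectors $y$ and $v$ on $E_n\times\{0,1\}$, so that
$$d_n=\sum_{i\in E_n}\sum_a(y_i^a-v_i^a)^+=\sum_{i\in E_n}\sum_a(v_i^a-y_i^a)^+ .$$
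By (12), $R^{\rm rel}-R^{u(y)}\le\Delta\sum_n\mathbb Ed_n$. Lemma 3 gives $d_n=-\ell_n$ on $F_n^c$ and $d_n\le\ell_n+1-\kappa_n$ on $F_n$. Hence, by (13),
$$\sum_n\mathbb Ed_n\le2L+\sum_n\mathbb E[1-\kappa_n;F_n]. \tag{15}$$

On $F_n$, Lemma 3(ii) gives
$$(1-\kappa_n)^2\le(1-\kappa_n)p_n\theta_n\le\theta_n\ell_n,$$
while $\theta_n^+=0$ on $F_n^c$. By (14), $\sum_n\mathbb E[(1-\kappa_n)^2;F_n]\le1$. The Cauchy–Schwarz inequality now bounds the last sum in (15) by $\sqrt N$.

Under $\mathbb P^*$, the variable $K$ has mean $m$ and variance at most $N/4$. Thus $\mathbb E^*(K-m)^+=\frac12\mathbb E^*|K-m|\le\frac14\sqrt N$. By Lemma 5(ii), $2L\le\sqrt N$, and (i) follows.

(ii) By Lemma 3, the quantity $\sum_{i\in E_n}r_i^1(y_i^1-v_i^1)$ is at most 0 on $F_n^c$ and at most $\hat r\ell_n$ on $F_n$. By (12) and (13), $R^{\rm rel}-R^{u(y)}\le\hat rL$.

A Bernoulli variable is dominated in convex order by a Poisson variable of the same mean, and this order is preserved by independent sums. Writing $\Pi_m$ for a Poisson variable of mean $m$, we obtain $\mathbb E^*(K-m)^+\le\mathrm E(\Pi_m-m)^+=c_m$. Now apply Lemma 5(ii). ∎

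**Example 1.** Take $J>m$ identical two-state projects with all speeds equal to 1. Each spends a fraction $m/J$ of the time in a state with active reward 1, and all other rewards are zero. With or without idling, $R^{\rm rel}=m$ and
$$R^{\rm rel}-R^{\rm opt}=\mathrm E(B-m)^+,$$
where $B$ is binomial with parameters $J$ and $m/J$.

For $J=2m$ this is asymptotic to $\sqrt{J/(8\pi)}$, so no policy can improve the order in Theorem 2(i). As $J\to\infty$ with $m$ fixed, it tends to $c_m$. So, when idling is permitted, the constant in Theorem 2(ii) is best possible for every $m$. This constant is familiar from the correlation gap in static selection problems (Yan (2011)). The theorem shows that dual speed dynamics do not increase it.

An additive bound says little when $R^{\rm rel}$ is much smaller than the largest reward rate. To guarantee a fraction of $R^{\rm rel}$, we use plans of load less than $m$.

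Suppose that rewards are standard. By (8) and (11), the marginal law of $\omega_{-n}$ is $Z^{-1}\kappa_n^{-1}e^{D_n}\mathbb P^*(d\omega_{-n})$. Lemma 3(i) then gives, for $i\in E_n$,
$$\mathbb Ev_i^1\ge y_i^1\,\mathbb E[\kappa_n;F_n^c]=y_i^1X_n/Z,\qquad\text{where}\quad X_n=\mathbb E^*[e^{D_n};K_n<m].$$
Hence, for every plan,
$$R^{u(y)}\ge R(y)\,\min_nX_n/Z. \tag{16}$$

Recall Erlang's formula for the probability of delay in an $M/M/m$ queue with offered load $p\in(0,m)$:
$$C(m,p)=\Big\{1+(m-p)\sum_{j=0}^{m-1}\frac{(m-1)!}{j!}\,p^{\,j-m}\Big\}^{-1}. \tag{17}$$
Keeping only the term $j=m-1$ shows that $C(m,p)\le p/m$. The next proof uses the Poisson equation of that queue, in the manner of Stein's method (see Braverman *et al.* (2016)).

**Lemma 6.** *Suppose that rewards are standard, and that either $m=1$ or idling is permitted. For every plan $y$ of load $p\in(0,m)$,*
$$R^{u(y)}\ge\{1-C(m,p)\}\,R(y).$$

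*Proof.* Under either hypothesis, the second sum defining $D_n$ in (5) vanishes. The first vanishes when $K_n<m$. Hence $X_n=\mathbb P^*(K_n<m)\ge\mathbb P^*(K<m)$.

Let $\tilde{\mathbb P}$ be the law of the intentions which has density $w(K)/\mathbb E^*w(K)$ with respect to $\mathbb P^*$. By Lemma 5(i), $X_n/Z\ge\tilde{\mathbb P}(K<m)$. In view of (16), it suffices to show that $\tilde{\mathbb P}(K\ge m)\le C(m,p)$.

Put $\rho_n=w(K_n+1)/w(K_n)=(K_n+1)/\min(K_n+1,m)\ge1$. Then
$$\tilde{\mathbb P}(a_n=1\mid a_l,\ l\ne n)=\frac{p_n\rho_n}{1-p_n+p_n\rho_n}\le p_n\rho_n .$$
For any nonnegative nondecreasing function $g$, it follows that
$$\tilde{\mathbb E}[\min(K,m)g(K)]=\sum_n\tilde{\mathbb E}\Big[\frac{a_n\,g(K_n+1)}{\rho_n}\Big]\le\sum_np_n\tilde{\mathbb E}g(K_n+1)\le p\,\tilde{\mathbb E}g(K+1). \tag{18}$$

Take $g(0)=0$,
$$g(k)=\sum_{l=1}^k\frac{(k-1)!}{(k-l)!}\,p^{-l}\quad(1\le k\le m),\qquad g(k)=g(m)\quad(k>m).$$
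This function is nondecreasing, as is seen term by term. The quantity $pg(k+1)-\min(k,m)g(k)$ equals 1 for $k<m$ and $-(m-p)g(m)$ for $k\ge m$. Thus (18) reads
$$\tilde{\mathbb P}(K<m)\ge(m-p)\,g(m)\,\tilde{\mathbb P}(K\ge m).$$
Since $g(m)$ is the sum in (17), the result follows. ∎

Let $y^*$ be an optimal plan, and let $y^\circ$ be the plan in which every project is always passive. For $t\in(0,1)$, let $u_t$ be the random index policy for the plan $ty^*+(1-t)y^\circ$. This plan has load $tm$, and each of its $p_n$ is at most $t$. For standard rewards, its value is $tR^{\rm rel}$.

**Theorem 3.** (Multiplicative guarantee.) *Consider any problem of Section 2 with standard rewards.*

(i) *We have $R^{u_{1/4}}\ge\frac17R^{\rm rel}$.*

(ii) *If $m=1$ or idling is permitted, then*
$$R^{u_t}\ge t\{1-C(m,tm)\}\,R^{\rm rel},\qquad 0<t<1.$$
*The factor is at least $\frac14$ when $t=\frac12$. When $m\ge2$ and $t=1-\sqrt{2(\log m)/m}$, it is at least*
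$$1-\sqrt{\frac{2\log m}{m}}-\sqrt{\frac{2}{m\log m}} .$$

*Proof.* (i) With $t=\frac14$, we have $\sum_lp_l/(1-p_l)\le m/3$. Now $\mathbb P^*(K=k)$ is proportional to the $k$th elementary symmetric polynomial $e_k$ in the odds $p_l/(1-p_l)$, and $(k+1)e_{k+1}\le e_1e_k$. Hence
$$(k+1)\,\mathbb P^*(K=k+1)\le\tfrac m3\,\mathbb P^*(K=k), \tag{19}$$
and the same holds for $K_n$.

For $k\ge m$, the terms $w(k)\mathbb P^*(K=k)$ therefore decrease by a factor of at least 3 at each step. By Lemma 5(i),
$$\mathbb E^*[e^D;K\ge m]\le\tfrac32\,\mathbb P^*(K=m).$$
Applying (19) to $K_n$, and noting that $D_n=0$ when $K_n=m-1$, we find that
$$\mathbb P^*(K=m)\le\Big(p_n+\frac{1-p_n}3\Big)\mathbb P^*(K_n=m-1)\le\tfrac12X_n .$$
On $\{K<m\}$, we have $K_n<m$ and $h(\xi_n,\theta_n)\le0$, so $\mathbb E^*[e^D;K<m]\le X_n$. Altogether $Z\le\frac74X_n$ for every $n$. By (16), $R^{u_{1/4}}\ge\frac47\cdot\frac14R^{\rm rel}$.

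(ii) The first assertion is Lemma 6, and the second follows from $C(m,p)\le p/m$.

For the third, let $p=tm$. The Chernoff bound for a Poisson variable gives $\mathrm P(\Pi_p\ge m)\le e^{-m(1-t)^2/2}=1/m$. The sum in (17) equals $\mathrm P(\Pi_p<m)/\{m\,\mathrm P(\Pi_p=m)\}$, which is therefore at least $1-1/m\ge\frac12$. Hence $C(m,p)\le2/(m-p)=\sqrt{2/(m\log m)}$. ∎

**Remark 2.** Each of these policies is obtained by solving the single linear program (2). For one server and standard rewards, Theorem 3 and Example 1 place the worst ratio $R^{\rm opt}/R^{\rm rel}$ between $1/4$ and $1-1/e$. We have not determined its value.

## 6. Whittle's index policy and the discounted problem

Suppose that a single project is charged $W$ per unit of active time. Whittle's index of a state is the charge below which the active action is optimal there, and above which the passive action is. His policy $u_{\rm W}$ activates the projects of largest index. We now show that it can drive the projects into step with one another, so that they all offer their rewards at the same time.

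**Example 2.** Let $m=1$ and $N\ge2$. Take $T\ge2N$, $0<\zeta\le1/(20N)$, an integer $k\geq 1$ and $\nu>1$. Put $T_n=T+10n\zeta$. Project $n$ moves round a cycle with three parts:

(i) a *rest*, consisting of $k$ states, each left at rate $k/T_n$;

(ii) a *window*, consisting of $k$ states, each left at rate $k$;

(iii) a *gate*, which is a single state left at rate $\nu$ when active.

The gate has passive speed $\nu^{-2}$, and all other states have passive speed 1. The active reward is 1 in window states, and all other rewards are zero.

Outside the gate, the action does not affect the motion. The index is therefore 1 in the window and 0 in the rest. The optimal expected net reward per cycle from these states is $V(W)=(1-W)^++T_nW^-$. Activating the gate, rather than leaving it passive, raises the average net reward by
$$\frac{V(W)-W/\nu}{T_n+1+1/\nu}-\frac{V(W)}{T_n+1+\nu}.$$
This is strictly decreasing in $W$, positive at $W=0$ and negative at $W=1$. So the gate has an index in $(0,1)$. Thus $u_{\rm W}$ serves a window if there is one, and otherwise a gate if there is one.

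The following lemma is proved in Appendix A.

**Lemma 7.** *For any $N$, $T$ and $\zeta$ as in Example 2, there exist $k$ and $\nu$ for which $R^{u_{\rm W}}\le(1+11N\zeta)/T$.*

**Theorem 4.** (Failure of Whittle's policy.) *For every $N\ge2$ and $\delta>0$, there is a problem of Section 2, with $m=1$ and standard rewards, in which a random index policy earns at least $N-\delta$ times as much as $u_{\rm W}$.*

*Proof.* In Example 2, let $y$ be the plan which activates exactly the windows and the gates. Then $R(y)\ge N/(T+3)$, and the load is less than $2N/T$. Since $C(1,p)=p$, Lemma 6 gives
$$R^{u(y)}\ge\Big(1-\frac{2N}T\Big)\frac N{T+3}.$$
Take $T$ large and $\zeta$ small, and apply Lemma 7. ∎

We turn finally to the model of Glazebrook *et al.* (2002). There, time is discrete, $m=1$, and rewards are standard and discounted by a factor $\beta$. A passive project in state $i$ takes a step of its active chain with probability $\varepsilon_i\in[0,1]$, and the initial states are given. In that model, unless P = NP, no efficiently computable bound is always within a constant factor of the optimum.

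**Theorem 5.** (Hardness of the discounted problem.) *Fix a rational $\beta\in(0,1)$ and $\delta>0$. In the discrete time discounted dual speed model, it is NP-hard to approximate the optimal reward within a factor $N^{1-\delta}$.*

*Proof.* Zuckerman (2007) proved that, for every $\delta>0$, it is NP-hard to approximate the clique number, and hence the independence number $\alpha$, of an $N$-vertex graph within $N^{1-\delta}$. Take a graph with vertices $1,\dots,N$ and edges $1,\dots,M$. Let $d$ be the least integer with $\beta^d\le1/(2N)$.

Project $n$ starts at 0, and its active chain moves deterministically along $0,1,\dots,3dM+N$, the last state being absorbing. For each edge $l$ at vertex $n$, the states in the block $\{3d(l-1),\dots,3dl-1\}$ have passive speed 0. All other states have passive speed 1. The only nonzero reward is $\beta^{-j_n}$, in state $j_n=3dM+n-1$. This instance has polynomial size.

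The *delay* of a project is the number of epochs at which it is passive in a state of speed 0. A project with delay $b$ contributes at most $\beta^b$. The projects of an independent set can all be run without delay, and their rewards then fall at different epochs. So the optimal reward is at least $\alpha$.

Conversely, suppose that both ends of edge $l$ have delay less than $d$. Then both projects are in block $l$ at each of the $2d$ epochs $3d(l-1)+d,\dots,3dl-1$. At least one is passive at each such epoch, so their delays sum to at least $2d$, a contradiction. Hence the projects with delay less than $d$ form an independent set, and the optimal reward is at most $\alpha+N\beta^d\le\alpha+\frac12$. ∎

**Remark 3.** Continuous time is used in Theorem 1 to ensure that projects jump one at a time. We leave open whether analogues of Theorems 2 and 3 hold for aperiodic projects in discrete time under the average reward criterion.

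## Appendix A. Proof of Lemma 7

We first study an *ideal system*, in which gates are served instantly and are never left passively. A *busy period* is a maximal interval during which some project is in its window. Reward accrues at rate 1 exactly during busy periods. A project which finishes its window waits until the busy period ends. It is then *released* into its next rest, together with all other waiting projects. If no window is open at time 0, any projects at gates are released at once.

**Step 1: nearly constant durations.** Suppose that each full rest of project $n$ lasts within $\zeta$ of $T_n$, and that each full window lasts within $\zeta$ of 1. Suppose also that any rest or window in progress at time 0 satisfies the corresponding upper bound.

A busy period contains at most one window of each project. So every project is released at least once in each interval of length $U=T+2N+1$. After time $U$, say that two projects are in the same *group* if their latest releases coincide.

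The members of a group open their next windows within $10N\zeta<1-\zeta$ of one another. They therefore share a busy period and are again released together. Hence groups never split, and there are at most $N-1$ mergers.

Consider an interval with no mergers and at least two groups. Here the time between successive releases of a group is the largest total of rest and window among its members. This lies within $2\zeta$ of $T_n+1$, where $n$ is the group's largest member.

Take two groups, with largest members $n<n'$. Let $t_0'<t_1'<\cdots$ be the releases of the second group in the interval. Let $t_0<t_1<\cdots$ be the releases of the first group after $t_0'$. Then $0<t_0-t_0'\le U$, and $t_j-t_j'$ decreases at each step by between $6\zeta$ and $10N\zeta$.

If the interval were long enough, we would have $0<t_j-t_j'\le10N\zeta$ for some $j\le U/(6\zeta)$. This is impossible, because distinct releases are separated by a full window. So the length of such an interval is bounded in terms of $N$, $T$ and $\zeta$.

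It follows that there is a time $H_0=H_0(N,T,\zeta)$ after which every busy period arises from a single group containing all $N$ projects. Each such busy period lasts at most $1+10N\zeta$ and is followed by a gap of at least $T$. The reward in $[0,H]$ is therefore at most
$$H_0+(1+10N\zeta)(H/T+1).$$
Fix $H$ so large that this is strictly less than $(1+11N\zeta)H/T$.

**Step 2: choice of $k$.** The bound on the reward in $[0,H]$ needs the hypothesis of Step 1 only for the first $\lceil H/T\rceil+2$ cycles of each project, since later cycles then begin after time $H$.

Full rests and windows have Erlang distributions, with means $T_n$ and 1 and with variances tending to zero as $k\to\infty$. Residual durations are stochastically smaller than full ones. So the hypothesis holds with probability tending to 1, uniformly in the initial state. The reward in $[0,H]$ never exceeds $H$. We may therefore fix $k$ so that, from every initial state, the expected reward of the ideal system in $[0,H]$ is strictly less than $(1+11N\zeta)H/T$.

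**Step 3: choice of $\nu$.** Construct the ideal system and the process under $u_{\rm W}$ from the same rest and window durations. These are independent and have densities. Almost surely, then, no window of the ideal system opens exactly when another closes, and each release is followed by an interval free of windows.

As $\nu\to\infty$, the time needed to serve all waiting gates tends to zero in probability. The probability that some gate is left passively during $[0,H]$ is at most $NH/\nu$. By induction over successive busy periods, the endpoints of the windows in $[0,H]$ converge in probability to those of the ideal system. By bounded convergence, so does the expected reward.

There are finitely many initial states. Hence, for large $\nu$, the expected reward of $u_{\rm W}$ in $[0,H]$ is at most $(1+11N\zeta)H/T$ from each of them. The Markov property at times $H,2H,\dots$ completes the proof. ∎
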